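# MAC Wiretap Channels with Confidential and Open Messages: Capacity Region for Almost Every Main Channel with a Sufficiently Dominated Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Wong and Caire gave an achievable region for the $K$-user discrete memoryless (DM) multiple access wiretap (MAC-WT) channel in which every user sends a secret and an open message. We enlarge their region by coded time sharing and prove a matching converse under explicit conditions. Call the eavesdropper (Eve, output $Z$) $\eta$-dominated by the legitimate receiver (Bob, output $Y$) if $I(U;Z)\le\eta I(U;Y)$ for every $U$ correlated with the inputs. For every $K$, all finite alphabets and almost every main channel, the enlarged region is the capacity region whenever $\eta$ is below an explicit positive threshold that depends on the main channel. This holds under both weak and strong secrecy. A second converse applies when Bob dominates an erasure channel and Eve is weak enough relative to it, with a threshold that is asymptotically sharp within a factor of two. The three-user adder channel shows that "almost every" cannot be replaced by "every".

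## I. Introduction

For a single transmitter, the limits of secret communication over a noisy channel were found by Wyner [3] and by Csiszár and Körner [4]. With several transmitters, one user's signal can mask another's. This helps in constructing codes but obstructs converse proofs, because the amount of masking depends on the memory of the codebooks. The capacity region of the DM MAC-WT channel is not known in general.

For two users, Ekrem and Ulukus [5] derived a multi-letter outer bound for a class of weak eavesdroppers. Achievable regions under strong secrecy appear in [6] and [7], and under semantic security in [8].

For any number of users, the secrecy sum capacity of the degraded Gaussian channel was found in [9], and the secure degrees of freedom region of the Gaussian channel in [10]. An achievable region for DM channels with secret messages only, using prefix channels and coded time sharing, is given in [11]. For secret and open messages together, Xu, Wong and Caire [1, Theorem 2] obtained an achievable region, which they extended to strong secrecy in [2]. As noted in [2], a matching converse is open even without open messages.

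This paper supplies such a converse for two classes of channels. Its contributions are as follows.

- For every $\eta$-dominated Eve with $\eta\le1$, we give a single-letter outer bound that is tight in an explicit cone of directions (Theorem 1).
- We determine the whole $2K$-dimensional capacity region when the main channel has positive entries and $\eta$ is below an explicit threshold (Theorem 2). The threshold is positive for almost every main channel (Theorem 3). If Bob's alphabet is large enough, the channels covered include an open set of MAC-WT channels. We know of no earlier capacity region for such a set.
- We determine the capacity region when Bob dominates an erasure channel and Eve is weak enough relative to it (Theorem 4). On one channel of this class, a user's secrecy capacity is at least twice what [1] and [2] achieve, even with prefix channels.
- We show that Theorem 3 needs an exceptional set and that the threshold of Theorem 4 has the right order (Theorem 5).

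Several tools are borrowed. Coded time sharing was used for this channel in [7] and [11]. The less noisy order is due to Körner and Marton [12]. We exchange past outputs as in [13] and compare with erasure channels as in [14]. Conditioning on a randomly erased copy of a sequence is the pinning method of [15] and [16]. Testing an inner bound with two-letter inputs follows [17]. A stability theorem of similar spirit, for the sum capacity of interference channels, appears in [18].

*Notations:* $\mathcal K=\{1,\dots,K\}$ and $\bar A=\mathcal K\setminus A$. We write $X_A=(X_k)_{k\in A}$, $X_{-k}=X_{\mathcal K\setminus\{k\}}$ and $r(A)=\sum_{k\in A}r_k$. The indicator vector of $A$ is $\mathbf 1_A$. Vector inequalities and $[\cdot]^+=\max(\cdot,0)$ act coordinatewise. Logarithms are binary.

## II. DM MAC-WT Channel

### A. Channel Model

The channel $p(y,z|x_{\mathcal K})$ has $K\ge2$ users and finite alphabets of size at least two. Its marginal $W(y|x_{\mathcal K})$ is the *main channel*. User $k$ has a secret message $M_k^{\rm s}$ and an open message $M_k^{\rm o}$, of rates $R_k^{\rm s}$ and $R_k^{\rm o}$. All messages are independent and uniform, and each encoder has private randomness. Bob must decode all messages with vanishing average error probability.

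The capacity region $\mathscr C$ is the closure of the set of tuples achievable with $I(M^{\rm s}_{\mathcal K};Z^n)=o(n)$. Requiring $I(M^{\rm s}_{\mathcal K};Z^n)\to0$ gives $\mathscr C_{\rm str}\subseteq\mathscr C$. The criterion of [1] implies the first requirement, so our converses apply to it as well.

For $0<\eta\le1$, Eve is *$\eta$-dominated* if
$$I(U;Z)\le\eta\,I(U;Y)\quad\text{for every }p(u,x_{\mathcal K}).\tag{1}$$
The inputs may be dependent here. The case $\eta=1$ says that Bob is less noisy than Eve, and includes all degraded channels. Condition (1) holds, for example, if $Z$ is a degraded version of $Y$ erased with probability $1-\eta$.

From now on, $p$ denotes a product distribution $\prod_kp_k(x_k)$, and
$$f_p(A)=I(X_A;Y|X_{\bar A}),\qquad g_p(C)=I(X_C;Z).\tag{2}$$

### B. Extension of [1, Theorem 2]

**Lemma 1** ([1, Theorem 2]; for strong secrecy, [2, Theorem 3]). *Fix $p$ and $\mathcal K'\subseteq\mathcal K$. A nonnegative tuple belongs to $\mathscr C_{\rm str}$ if $R_k^{\rm s}=0$ for $k\notin\mathcal K'$ and*
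$$R^{\rm s}(S)+R^{\rm o}(S\setminus S')+R^{\rm o}(T)\le\big[f_p(S\cup T)-I(X_{S'};Z|X_{\overline{\mathcal K'}})\big]^+\tag{3}$$
*for all $S'\subseteq S\subseteq\mathcal K'$ and $T\subseteq\overline{\mathcal K'}$.*

Lemma 1 may also be applied after placing a prefix channel $p(x_k|v_k)$ at each input. Let $\mathscr R_0$ be the closed convex hull of all the resulting polytopes.

Let $\mathscr R$ be the set of nonnegative tuples that satisfy, for some $p(q)\prod_kp(x_k|q)$,
$$R^{\rm s}(A)+R^{\rm o}(A\setminus C)\le I(X_A;Y|X_{\bar A},Q)-I(X_C;Z|Q),\quad\forall\,C\subseteq A\subseteq\mathcal K.\tag{4}$$

**Lemma 2.** *Let Eve be $1$-dominated. Then $\mathscr R$ is compact and convex, and $\mathscr R_0\subseteq\mathscr R\subseteq\mathscr C_{\rm str}$. Moreover, each polytope defining $\mathscr R_0$ satisfies (4) with constant $Q$.*

*Proof:* See Appendix A. □

The same proof shows that $\mathscr R$ contains the region of [11] on these channels.

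## III. Capacity Region of the DM MAC-WT Channel

### A. Motivation

For independent sequences $X_1^n,\dots,X_K^n$, let $f^{(n)}$ and $g^{(n)}$ be the functions (2) of the $n$-fold channel. The following bound is of the type used in [5].

**Lemma 3.** *Let Eve be $1$-dominated. Any sequence of codes achieving a rate tuple under weak secrecy satisfies*
$$n\big[R^{\rm s}(A)+R^{\rm o}(A\setminus C)\big]\le f^{(n)}(A)-g^{(n)}(C)+o(n),\quad\forall\,C\subseteq A.\tag{5}$$

*Proof:* See Appendix A. □

To see why (5) is hard to reduce to one letter, define the conditional total correlation
$$\tau_Y(B)=\sum_{i=1}^nI(Y_i;Y^{i-1}|X_B^n)=\sum_{i=1}^nH(Y_i|X_{B,i})-H(Y^n|X_B^n),\tag{6}$$
and define $\tau_Z(B)$ likewise. The second equality uses the independence of the users. If $p^i$ is the law of the inputs at time $i$, then
$$f^{(n)}(A)-g^{(n)}(C)=\sum_i\big[f_{p^i}(A)-g_{p^i}(C)\big]+\tau_Z(\emptyset)-\tau_Z(C)-\tau_Y(\bar A).\tag{7}$$
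Thus memory in the codebooks gains $\tau_Z(\emptyset)-\tau_Z(C)$ against Eve and loses $\tau_Y(\bar A)$ at Bob. Our converses compare these two effects.

### B. Outer Bound and Capacity Region

For a set function $h$ with $h(\emptyset)=0$ and a vector $a\ge0$, let
$$\hat h(a)=\int_0^\infty h(\{k:a_k>t\})\,dt.$$
For $a\ge c\ge0$, put $F_p(a,c)=\hat f_p(a)-\hat g_p(c)$.

**Theorem 1.** *Let Eve be $\eta$-dominated.*

*(a) Let $a\ge c\ge0$, $s=\max_kc_k$ and $B=\{k:a_k<\eta s\}$. Every tuple in $\mathscr C$ satisfies*
$$a\cdot R^{\rm s}+(a-c)\cdot R^{\rm o}\le\max_p\big[F_p(a,c)+s\,g_p(B)\big].\tag{8}$$

*(b) If $\mu\ge\nu\ge0$ and $\min_k\mu_k\ge\eta\max_k(\mu_k-\nu_k)$, then $\mu\cdot R^{\rm s}+\nu\cdot R^{\rm o}$ has the same maximum over $\mathscr C$ and over $\mathscr R$.*

*Proof:* See Appendix B. □

The extra term in (8) vanishes if the users of small weight send fixed symbols. We now measure how strongly the main channel favors this choice.

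Let $\Phi^*(a)=\max_p\hat f_p(a)$, the weighted sum capacity without Eve. Let $p[k,x]$ be $p$ with $p_k$ replaced by the point mass at $x$. Define
$$\Delta(W)=\min\Big[\Phi^*(a)-\min\big\{\hat f_{p[k,x]}(a),\,\hat f_{p[k,x']}(a)\big\}\Big].\tag{9}$$
The outer minimum is over users $k$, distinct symbols $x,x'\in\mathcal X_k$, product laws $p$, and vectors $a\ge0$ with $a_k=0$ and $\max_ja_j=1$. Also let
$$L(W)=\max_{x_{\mathcal K},x'_{\mathcal K}}D\big(W(\cdot|x_{\mathcal K})\,\|\,W(\cdot|x'_{\mathcal K})\big).$$

**Theorem 2.** *Let $W$ have positive entries, and let Eve be $\eta$-dominated with $8\eta L(W)<\Delta(W)$. Then*
$$\mathscr C=\mathscr C_{\rm str}=\mathscr R.$$

*Proof:* See Appendix C. □

**Theorem 3.** *For every $K$ and all alphabets, the main channels with positive entries and $\Delta(W)>0$ form an open set of full Lebesgue measure.*

*Proof:* See Appendix D. □

**Remark 1.** For $K=2$, fixing the symbol of user $k$ leaves a point-to-point channel for the other user. Let $\Delta_k$ be the difference between the two largest capacities of these channels. Then $\Delta(W)\ge\min(\Delta_1,\Delta_2)$. For $K\ge3$, the minimum in (9) runs over a continuum of weights, which is the difficulty in Theorem 3.

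**Remark 2.** If $|\mathcal Y|\ge\prod_k|\mathcal X_k|$, Theorem 2 covers a nonempty open set of channels $p(y,z|x_{\mathcal K})$. To see this, take $W$ as in Theorem 3 with full row rank, an admissible $\eta$, and a positive distribution $\pi$ on $\mathcal Z$. Write Eve's transition matrix as $\mathbf 1\pi+E$. For small $E$, the matrix
$$T=\mathbf 1\pi+\eta^{-1}W^{\mathsf T}(WW^{\mathsf T})^{-1}E$$
is stochastic, and $\mathbf 1\pi+E=(1-\eta)\mathbf 1\pi+\eta WT$. Hence (1) holds. All these conditions persist under small changes of $W$ and $E$.

### C. Main Channels that Dominate an Erasure Channel

Deterministic and erasure main channels have zero entries, so Theorem 2 does not apply to them. The next result covers such channels.

**Theorem 4.** *Let Eve be $1$-dominated and let $0<\gamma\le\alpha\le1$. Suppose that, for every user $k$, every fixed value of $X_k$ and every law of $(U,X_{-k})$,*
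$$I(U;Y)\ge\alpha\,I(U;X_{-k}),\qquad I(U;Z)\le\gamma\,I(U;X_{-k}).\tag{10}$$
*If $\gamma(1+\alpha-\gamma)\le\alpha^2$, then $\mathscr C=\mathscr C_{\rm str}=\mathscr R$.*

*Proof:* See Appendix E. □

The choice $\alpha=\gamma=1$ covers two-user channels in which $Y$ and either input determine the other input, with any $1$-dominated Eve. The binary adder is one such channel. The following one separates $\mathscr R$ from $\mathscr R_0$.

**Example.** Let $X_k=(\sigma_k,b_k)\in\{0,1\}^2$ for $k=1,2$.

- If $\sigma_1=\sigma_2=0$, then $Y=(X_1,X_2)$ and $Z=(\sigma_1,\sigma_2,b_1)$.
- If $\sigma_1=\sigma_2=1$, then $Y=Z=(\sigma_1,\sigma_2,b_1\oplus b_2)$.
- Otherwise, $Y=Z=(X_1,X_2)$.

With constant $Q$, the cases $A=C=\{1\}$ and $A=C=\{1,2\}$ of (4) give
$$R_1^{\rm s}\le H(X_1|Z)\le\Pr\{\sigma_1=\sigma_2=1\},\qquad R_1^{\rm s}\le H(Y|Z)\le\Pr\{\sigma_1=\sigma_2=0\}.$$
For independent inputs the product of these probabilities is at most $1/16$. By Lemma 2, $R_1^{\rm s}\le1/4$ on $\mathscr R_0$. Their sum is at most one, so $R_1^{\rm s}\le1/2$ on $\mathscr R=\mathscr C$. The value $1/2$ is attained by $\sigma_1=\sigma_2=Q$, with $Q,b_1,b_2$ independent and uniform.

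The hypotheses of our converses cannot be dropped.

**Theorem 5.** *In each of the following cases, $\mathscr C_{\rm str}$ is strictly larger than $\mathscr R$.*

*(a) $K=3$, $X_k\in\{\pm1\}$, $Y=X_1+X_2+X_3$, and $Z$ is $Y$ erased with probability $1-\eta$, for any sufficiently small $\eta>0$.*

*(b) For any sufficiently small $\alpha>0$, a certain two-user binary-input channel that has a $1$-dominated Eve and satisfies (10) with $\gamma=2\alpha^2/(1-8\alpha^2)$.*

*Proof:* See Appendix F. □

As $\alpha\to0$, Theorem 4 permits $\gamma=(1-o(1))\alpha^2$, while (b) fails at $(2+o(1))\alpha^2$.

**Remark 3.** Open messages are essential in (a). With $T=\sum_{k\in A}X_k$,
$$f^{(n)}(A)-g^{(n)}(A)=H(T^n|Z^n)\le\sum_iH(T_i|Z_i)=\sum_i\big[f_{p^i}(A)-g_{p^i}(A)\big].$$
So on that channel $\mathscr C$ and $\mathscr R$ agree when $R^{\rm o}=0$.

## IV. Conclusions

With coded time sharing, the region of [1] is the capacity region for almost every main channel, provided Eve is sufficiently dominated. The same holds under the erasure-type condition of Theorem 4. Degradedness alone does not suffice, however weak Eve is. The constant in Theorem 2 has not been optimized, and we do not determine the capacity region of general channels.

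## Appendix A: Proof of Lemmas 2 and 3

We use two standard facts, also in conditional form.

**(F1)** If $N$ is independent of $U$, then $I(U;Y)\le I(U;Y|N)$.

**(F2)** If at each time the channel producing $Y_i$ is less noisy than the one producing $Z_i$, then $I(U;Z^n)\le I(U;Y^n)$ for every law of $(U,X^n)$. To see this, replace one output at a time while conditioning on the others.

Let the pairs $(V_k,X_k)$ be independent across users, let $p$ be the law of the inputs, and let $C\subseteq A$. By (F1) and (1),
$$\begin{aligned}I(V_A;Y|V_{\bar A})&\le I(V_A;Y|X_{\bar A})=f_p(A)-I(X_A;Y|V_A,X_{\bar A})\\&\le f_p(A)-I(X_C;Y|V_C)\le f_p(A)-I(X_C;Z|V_C).\end{aligned}$$
Since $I(X_C;Z|V_C)=g_p(C)-I(V_C;Z)$, we obtain
$$I(V_A;Y|V_{\bar A})-I(V_C;Z)\le f_p(A)-g_p(C).\tag{11}$$
Taking all $V_k$ constant shows that the right side is nonnegative.

*Lemma 3.* By (F2), inequality (11) holds for the $n$-fold channel. Take $V_k=M_k^{\rm s}$ on $C$, $V_k=(M_k^{\rm s},M_k^{\rm o})$ on $A\setminus C$, and $V_k$ constant on $\bar A$. Fano's inequality and the secrecy condition give (5).

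*Lemma 2.* Let $\Gamma$ be the convex hull of the vectors $(f_p(A)-g_p(C))_{C\subseteq A}$. It is compact, and it is the set of possible right sides in (4). Hence $\mathscr R$ is compact and convex.

Suppose $p(q)$ has common denominator $\ell$. Apply Lemma 1 with $\mathcal K'=\mathcal K$ to the $\ell$-fold channel, with independent letters of which $\ell p(q)$ have law $\prod_kp(x_k|q)$. This achieves (4). A general $p(q)$ is handled by rational approximation, replacing $R$ by $[R-\epsilon]^+$ and letting $\epsilon\to0$. Thus $\mathscr R\subseteq\mathscr C_{\rm str}$.

Finally, consider (3) with prefix variables $V_k$. Given $C\subseteq A$, choose
$$S=A\cap\mathcal K',\qquad S'=C\cap\mathcal K',\qquad T=(A\setminus C)\setminus\mathcal K',$$
and put $C_0=C\setminus\mathcal K'$. The left side of (3) equals that of (4). By (F1), the expression in brackets is at most
$$\big[I(V_A;Y|V_{\bar A})-I(V_{C_0};Y)\big]-\big[I(V_C;Z)-I(V_{C_0};Z)\big].$$
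By (1) and (11), this is at most the nonnegative number $f_p(A)-g_p(C)$. □

## Appendix B: Proof of Theorem 1

### A. The Outer Bound

Condition on $X_D^n$ for a set $D\subseteq\mathcal K$. By (F2) and then (1),
$$I(Z_i;Z^{i-1}|X_D^n)\le I(Z_i;Y^{i-1}|X_D^n)\le\eta\,I(Y_i;Y^{i-1}|X_D^n).$$
Therefore
$$\tau_Z(D)\le\eta\,\tau_Y(D).\tag{12}$$
Since $H(Z^n)\ge H(Z^n|X_D^n)$, it follows that
$$\tau_Z(\emptyset)\le\tau_Z(D)+\sum_ig_{p^i}(D)\le\eta\,\tau_Y(D)+\sum_ig_{p^i}(D).\tag{13}$$

Let $A_t=\{k:a_k>t\}$ and $C_t=\{k:c_k>t\}\subseteq A_t$. Integrate (5) and (7) over $t$. As $C_t$ is empty for $t\ge s$,
$$n\big[a\cdot R^{\rm s}+(a-c)\cdot R^{\rm o}\big]\le\sum_iF_{p^i}(a,c)+s\,\tau_Z(\emptyset)-\int_0^{\eta s}\tau_Y(\bar A_t)\,dt+o(n).$$
For $t<\eta s$ we have $\bar A_t\subseteq B$. Integrating (13) with $D=\bar A_t$ over this range and dividing by $\eta$ gives
$$s\,\tau_Z(\emptyset)\le\int_0^{\eta s}\tau_Y(\bar A_t)\,dt+s\sum_ig_{p^i}(B).$$
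The last two displays prove (a).

### B. Comparison with the Inner Bound

The functions $f_p$ and $-g_p$ are submodular [11, Lemma 10]. For submodular $h$ with $h(\emptyset)=0$, Edmonds' theorem [19] states that
$$\hat h(a)=\max\{a\cdot r:\ r(A)\le h(A)\ \forall A,\ \ r(\mathcal K)=h(\mathcal K)\}.\tag{14}$$
In particular, $\hat h(\sum_A\lambda_A\mathbf 1_A)\le\sum_A\lambda_Ah(A)$ for $\lambda\ge0$.

Let $\mu,\nu\ge0$. Apply linear programming duality for each right side in $\Gamma$, and then the minimax theorem, which applies because $\Gamma$ is compact and convex. This gives
$$\max_{\mathscr R}(\mu\cdot R^{\rm s}+\nu\cdot R^{\rm o})=\inf_\lambda\max_p\sum_{C\subseteq A}\lambda_{A,C}\big[f_p(A)-g_p(C)\big],$$
where $\lambda\ge0$, $\sum\lambda_{A,C}\mathbf 1_A\ge\mu$ and $\sum\lambda_{A,C}\mathbf 1_{A\setminus C}\ge\nu$. Setting $a=\sum\lambda_{A,C}\mathbf 1_A$ and $c=\sum\lambda_{A,C}\mathbf 1_C$, we get
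$$\max_{\mathscr R}(\mu\cdot R^{\rm s}+\nu\cdot R^{\rm o})\ge\inf\Big\{\max_pF_p(a,c):\ c\ge0,\ a\ge\mu,\ a-c\ge\nu\Big\}.\tag{15}$$

To prove (b), take $(a,c)$ feasible in (15). Put $s_0=\max_k(\mu_k-\nu_k)$, $d_k=[c_k-s_0]^+$, $a'=a-d$ and $c'=c-d$. The pair $(a',c')$ is feasible, since $d_k>0$ implies $a'_k\ge\nu_k+s_0\ge\mu_k$. Its set $B$ is empty, since $a'_k\ge\mu_k\ge\eta s_0\ge\eta\max_jc'_j$.

By definition, $\hat g_p(c)=\hat g_p(c')+\hat g_p(d)$. Let $r$ attain $\hat f_p(a')$ in (14). For every $C$,
$$r(C)\ge f_p(\mathcal K)-f_p(\bar C)=I(X_C;Y)\ge g_p(C).$$
Hence $\hat f_p(a)\ge a'\cdot r+d\cdot r\ge\hat f_p(a')+\hat g_p(d)$, that is, $F_p(a',c')\le F_p(a,c)$.

Part (a), applied to $(a',c')$, now bounds $\mu\cdot R^{\rm s}+\nu\cdot R^{\rm o}$ on $\mathscr C$ by $\max_pF_p(a,c)$. Together with (15) and Lemma 2, this proves (b). □

## Appendix C: Proof of Theorem 2

It suffices to show that the right side of (8) equals $\max_pF_p(a,c)$ for all $a\ge c\ge0$. Indeed, (15) then shows that no nonnegative linear functional has a larger maximum on $\mathscr C$ than on $\mathscr R$. Since $\mathscr R$ is compact, convex and closed under decreasing rates, this gives $\mathscr C\subseteq\mathscr R$.

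Scale so that $\max_ka_k=1$; then $s\le1$. Let $p$ maximize
$$G(p)=\hat f_p(a)-\hat g_p(c)+s\,g_p(B).$$
We show that $p_k$ is a point mass for each $k\in B$, so that $g_p(B)=0$.

Fix $k\in B$, and let $a^0$ be $a$ with its $k$-th entry set to zero. As $a_k<\eta\le1$, we still have $\max_ja^0_j=1$. Put $\phi(x)=\hat f_{p[k,x]}(a^0)$. Every term of $\hat f_p(a^0)$ is conditioned on $X_k$, so
$$\hat f_p(a^0)=\sum_xp_k(x)\phi(x).$$
Let $x^*$ maximize $\phi$, and set $p'=p[k,x^*]$ and $\delta=1-p_k(x^*)$.

*Bob's term.* Every input law has $I(X_{\mathcal K};Y)\le L$, and hence $I(X_{\mathcal K};Z)\le\eta L$. Also,
$$f_p(\{k\})\le\mathbb E\,D\big(W(\cdot|X_k,X_{-k})\,\|\,W(\cdot|x^*,X_{-k})\big)\le\delta L.$$
Monotonicity and submodularity of $f_p$ give
$$0\le\hat f_p(a)-\hat f_p(a^0)\le a_kf_p(\{k\})\le\eta L\delta.\tag{16}$$

*Eve's terms.* For every $C$,
$$g_p(C)-I(X_C;Z|X_k)=I(X_k;Z)-I(X_k;Z|X_C).$$
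Both terms on the right lie between $0$ and $I(X_k;Z|X_{-k})\le\eta L\delta$. Moreover, $I(X_C;Z|X_k)$ is an average of numbers in $[0,\eta L]$, in which $g_{p'}(C)$ has weight $1-\delta$. Therefore
$$|g_p(C)-g_{p'}(C)|\le2\eta L\delta.\tag{17}$$

*The gain from fixing $X_k$.* Comparing $p$ with a law that attains $\Phi^*(a^0)$ gives
$$\Phi^*(a^0)-\eta L\le G(p)\le\hat f_p(a^0)+2\eta L.$$
Thus $\phi(x^*)\ge\Phi^*(a^0)-3\eta L$. By (9), every other symbol has $\phi(x)\le\Phi^*(a^0)-\Delta$. Hence
$$\hat f_{p'}(a)\ge\phi(x^*)\ge\hat f_p(a^0)+\delta(\Delta-3\eta L).$$

Eve's terms in $G$ have total weight $2s\le2$. Using (16) and (17),
$$0\ge G(p')-G(p)\ge\delta(\Delta-3\eta L)-\eta L\delta-4\eta L\delta=\delta(\Delta-8\eta L).$$
This forces $\delta=0$. □

## Appendix D: Proof of Theorem 3

The function $\Delta$ is a minimum of a jointly continuous function over a compact set. It is therefore continuous, which gives openness.

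For the measure statement we count dimensions. Call a set *definable* if it is described by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$. By Wilkie's theorem [20] this structure is o-minimal, so the following facts hold [21, Chs. 3 and 4].

- Definable sets have a dimension, which is the usual one on submanifolds and does not increase under definable maps.
- If all fibers of a definable map have dimension at most $d$, then the dimension of its domain exceeds that of its image by at most $d$.
- A definable subset of $\mathbb R^n$ of dimension below $n$ is a null set.

All sets and maps below are definable.

### A. Reduction

Fix two outputs $y_1,y_2$. Call a channel *regular* if its entries are positive and the numbers $\ell(x)=\log\frac{W(y_1|x)}{W(y_2|x)}$ are distinct for distinct input tuples $x$. Almost every channel is regular.

Suppose $W$ is regular and $\Delta(W)=0$. Then, for some $k,x,x',p,a$ as in (9), both $p[k,x]$ and $p[k,x']$ attain $\Phi^*(a)$. The objective is linear in the law of any other user of weight zero. We may therefore replace each such law by a point mass in its support.

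Since the rows of $W$ are distinct, $\Phi^*(a)>0$, so some users remain random. Relabel them $1,\dots,m$ with $a_1\ge\dots\ge a_m>0$, and let $S_1,\dots,S_m$ be their supports. Let $W^0$ and $W^1$ be the channels on $S=\prod_jS_j$ obtained by fixing the remaining inputs, with the distinguished user at $x$ and $x'$ respectively. They consist of disjoint sets of rows of $W$.

Put $\lambda_l=(a_l-a_{l+1})/a_1$, with $a_{m+1}=0$. Then $\lambda$ lies in a simplex of dimension $m-1$. For a channel $P$ on $S$, define
$$\Phi(\lambda,p,P)=\sum_{l=1}^m\lambda_lH(Y|X_{l+1},\dots,X_m)-H(Y|X_1,\dots,X_m).$$
Among positive product laws on $S$, the same $p$ maximizes $\Phi(\lambda,\cdot,W^0)$ and $\Phi(\lambda,\cdot,W^1)$, and the two maxima are equal.

Use the entries $P(y|x)$ with $y\ne y_2$ as coordinates in $\mathbb R^N$, where $N=|S|(|\mathcal Y|-1)$. There are finitely many choices of users, symbols and supports. So it suffices to show that the pairs of regular channels with the above property have dimension below $2N$.

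Below we write an input as $(u,v)$, with $u=x_1$ and $v=(x_2,\dots,x_m)$. If $m=1$, then $v$ is empty and $p(v)=1$.

### B. The First Channel

We claim that, for fixed $\lambda$, the pairs $(P,p)$ with $P$ regular and $p$ a maximizer have dimension at most $N$.

The function $\Phi$ is convex in $P$. At a maximizer, $\nabla_P\Phi$ is therefore a subgradient of the convex function $\sup_p\Phi$. Following Minty [22], consider the map
$$(P,p)\mapsto P+\nabla_P\Phi(\lambda,p,P)\in\mathbb R^N.$$
By monotonicity of subgradients, its value determines both $P$ and $\nabla_P\Phi$. We show that these leave at most two choices of $p$, which proves the claim.

The partial derivative with respect to $P(y_1|u,v)$ has the form
$$\Psi(u,v)=p_1(u)\,p(v)\,[\ell(u,v)-\zeta(v)],$$
where $\zeta(v)$ does not depend on $u$. Hence, for $u\ne u'$,
$$p(v)=\frac{1}{\ell(u,v)-\ell(u',v)}\left[\frac{\Psi(u,v)}{p_1(u)}-\frac{\Psi(u',v)}{p_1(u')}\right].\tag{18}$$
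Put $\xi_u=1/p_1(u)$. Summing (18) over $v$ gives an equation $b\,\xi_u+b'\xi_{u'}=1$, whose coefficients are determined by $P$ and $\Psi$.

There is one such equation for every pair $u\ne u'$. So any two coordinates are linearly dependent on the direction space of the solution set, and that set is at most a line. The function $\sum_u1/\xi_u$ is strictly convex on the positive orthant, so it equals one at no more than two points of this line. Thus $p_1$ has at most two values. Each determines $p_2,\dots,p_m$ through (18).

### C. The Second Channel

Fix $\lambda$, $p$ and a real number $\varphi$. We claim that the regular channels $P$ for which $p$ is a maximizer with value $\varphi$ have dimension at most $N-m$.

For $j=2,\dots,m$, choose a nonzero vector $e_j$ on $S_j$ with sum zero. Let $\partial_j$ denote differentiation of $p_j$ along $e_j$. The channels in question satisfy
$$\Phi=\varphi,\qquad\partial_2\Phi=\dots=\partial_m\Phi=0.\tag{19}$$
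It suffices to show that these $m$ functions of $P$ have independent differentials.

Let $\bar P_v=\sum_up_1(u)P_{u,v}$, where $P_{u,v}$ is a row of $P$. Perturb each row to
$$P_{u,v}+\theta_v(P_{u,v}-\bar P_v).$$
This preserves every $\bar P_v$. It therefore preserves the entropies $H(Y|X_{l+1},\dots,X_m)$ for $l\ge1$, together with their derivatives $\partial_j$.

The remaining term of $\Phi$ is $-\sum_vp(v)h_v$, where $h_v=\sum_up_1(u)H(P_{u,v})$. Since the rows are distinct,
$$\frac{dh_v}{d\theta_v}\Big|_{\theta=0}=-\sum_up_1(u)\big[D(P_{u,v}\|\bar P_v)+D(\bar P_v\|P_{u,v})\big]<0.$$
So the numbers $h_v$ can be varied independently.

Up to signs and constants, the functions in (19) are the inner products of $(h_v)$ in $L^2(p)$ with the constant $1$ and with $e_j(x_j)/p_j(x_j)$ for $j\ge2$. These $m$ functions are nonzero and mutually orthogonal. The claim follows.

By the two claims, the admissible tuples $(\lambda,W^0,p,W^1)$ have dimension at most
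$$(m-1)+N+(N-m)=2N-1.$$
The same bound holds for their projection onto $(W^0,W^1)$. □

## Appendix E: Proof of Theorem 4

We prove that, for all $C\subseteq A$,
$$\Lambda:=\tau_Z(\emptyset)-\tau_Z(C)\le\tau_Y(\bar A).\tag{20}$$
Then (5) and (7) give (4) up to $o(1)$, with $Q$ a uniform time index, and compactness of $\Gamma$ finishes the proof. For $A=\mathcal K$, (20) follows from (12). So assume $A\ne\mathcal K$.

Put $T_i=X_{C,i}$, so that $\Lambda=\sum_iI(T_i;Z_i)-I(T^n;Z^n)$. Let $E_\beta^n$ be a copy of $T^n$ in which each letter survives with probability $\beta$ and is otherwise erased. The erasures are independent of everything else. Define
$$\omega(\beta)=\sum_iI(T_i;E_\beta^{i-1}).$$
This function is nondecreasing, and $\omega(0)=0$.

*Bob's loss.* Apply (10) with some $k\in\bar A$. For every fixed $x_{\bar A}$, Bob's channel is less noisy than the channel producing $E_\alpha$. Since $X_A^n$ is independent of $X_{\bar A}^n$, (F2) and (10) give
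$$\tau_Y(\bar A)\ge\sum_iI(Y_i;E_\alpha^{i-1}|X_{\bar A}^n)\ge\alpha\,\omega(\alpha).\tag{21}$$

*The gain against Eve.* Fix $\beta$ and $i$, and abbreviate $E=E_\beta^{i-1}$. Given $T^n$, the variable $E$ is independent of $Z^n$. Hence
$$I(T^n;Z_i|Z^{i-1})\ge I(T_i;Z_i|Z^{i-1},E)\ge I(T_i;Z_i|E)-I(T_i;Z^{i-1}|E).$$

The sequence $X_{\bar C}^n$ is independent of $(T^n,E)$, so $E-T_i-Z_i$ is a Markov chain. By (F1) and (10),
$$I(T_i;Z_i|E)=I(T_i;Z_i)-I(E;Z_i)\ge I(T_i;Z_i)-\gamma\,I(T_i;E).$$

Let $\tilde E_\gamma^n$ be a further, independently erased copy of $T^n$, and put $\beta'=\beta+\gamma-\beta\gamma$. By (F1), (F2) and (10),
$$I(T_i;Z^{i-1}|E)\le I(T_i;Z^{i-1}|E,X_{\bar C}^n)\le I(T_i;\tilde E_\gamma^{i-1}|E)=I(T_i;E_{\beta'}^{i-1})-I(T_i;E).$$
Summing over $i$ yields, for every $\beta$,
$$\Lambda\le\omega(\beta')-(1-\gamma)\,\omega(\beta).\tag{22}$$

*Choice of $\beta$.* Let $\beta_j=1-(1-\gamma)^j$. Multiply (22) at $\beta=\beta_j$ by $(1-\gamma)^{m-1-j}$ and sum over $0\le j<m$. The right side telescopes, giving
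$$\Lambda\le(\gamma/\beta_m)\,\omega(\beta_m).$$
By (21), it remains to find $m\ge1$ with $\gamma/\alpha\le\beta_m\le\alpha$.

If $\alpha=1$, take $m=1$. Otherwise take the largest $m$ with $\beta_m\le\alpha$. Then $\beta_{m+1}>\alpha$, so
$$\beta_m>\frac{\alpha-\gamma}{1-\gamma}\ge\frac\gamma\alpha.$$
The last step is the hypothesis $\gamma(1+\alpha-\gamma)\le\alpha^2$. □

## Appendix F: Proof of Theorem 5

In both parts the inputs take values $\pm1$, with means $m_k$. We first show that uniform inputs maximize one right side of (4), and then exceed that maximum with two letters.

Let $\kappa=\frac12\log e$. A $\pm1$ variable of mean $w$ has entropy $1-\psi(w)$, where
$$\psi(w)=\kappa\sum_{j\ge1}\frac{w^{2j}}{j(2j-1)}\ge\kappa w^2.$$

We use the following estimate. Let $J(u,w)$ be defined on a box centered at the origin, with bounded second derivatives. Suppose $J(-u,-w)=J(u,w)$ and $J(0,w)\ge J(0,0)+c_1w^2$ for some $c_1>0$. Then
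$$J(u,w)\ge J(0,0)-c_2|u|^2,\tag{23}$$
where $c_2$ depends only on $c_1$, the dimension and the derivative bound. Indeed, $\nabla J(0,0)=0$, so $J(u,w)\ge J(0,w)-O(|u||w|+|u|^2)$. Completing the square gives (23).

Our two-letter inputs have laws $\frac14(1+\rho_kx_{k,1}x_{k,2})$, so each letter is uniform. By (F2), Lemma 2 applies to the two-fold channel.

### A. Part (a)

*One letter.* Take $A=\{1,2\}$ and $C=\{1\}$. Then
$$f_p(A)-g_p(C)=H(X_1+X_2)-\eta J,\qquad J=I(X_1;Y).$$
Compare the law of $X_1+X_2$ with $(\frac14,\frac12,\frac14)$. Pinsker's inequality gives
$$H(X_1+X_2)\le\tfrac32+\tfrac12m_1m_2-\tfrac\kappa4(m_1+m_2)^2\le\tfrac32-\tfrac1{10}(m_1^2+m_2^2).$$
With $u=(m_1,m_2)$ and $w=m_3$, direct calculation and $\psi(w/3)\le\psi(w)/9$ give
$$J(0,w)-J(0,0)=\tfrac14\psi(w)-\tfrac34\psi(w/3)\ge\tfrac\kappa6w^2.$$

So (23) holds on $[-\frac12,\frac12]^3$. After increasing $c_2$, it holds on the whole cube: use continuity where $|w|\ge\frac12$ and $u$ is small, and boundedness where $u$ is not small. Hence uniform inputs maximize $f_p(A)-g_p(C)$ when $\eta\le1/(10c_2)$. Their value bounds $R_1^{\rm s}+R_2^{\rm o}$ on $\mathscr R$.

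*Two letters.* Let $\Sigma_1,\Sigma_2$ be the sums, at the two times, of the inputs in a nonempty set $D$. For $k\in D$ we have $\mathbb E[X_{k,1}|\Sigma_1]=\Sigma_1/|D|$. So the density of $(\Sigma_1,\Sigma_2)$ relative to the product of its marginals is
$$1+\rho(D)\,\Sigma_1\Sigma_2/|D|^2+O(|\rho|^2).$$
Consequently,
$$I(\Sigma_1;\Sigma_2)=\kappa\,\rho(D)^2/|D|^2+O(|\rho|^3).$$
Choose $(\rho_1,\rho_2,\rho_3)=(t,-t,t)$. For two letters, $\tau_Z=\eta^2\tau_Y$. Thus, for small $t>0$,
$$\tau_Z(\emptyset)-\tau_Z(\{1\})-\tau_Y(\{3\})=\kappa\eta^2t^2/9+O(t^3)>0.$$

Set
$$2R_1^{\rm s}=f^{(2)}(\{1\})-g^{(2)}(\{1\}),\qquad2R_2^{\rm o}=f^{(2)}(\{1,2\})-f^{(2)}(\{1\}),$$
and set all other rates to zero. The two-letter constraints with $A\in\{\{1\},\{1,2\}\}$ and $C\subseteq\{1\}$ hold by construction.

At $t=0$, the per-letter value of $f$ is $1$, $1.5$ or more than $1.8$ on sets of size $1$, $2$ or $3$, while $g\le2\eta$. So all other constraints with $A\ne\emptyset$ hold strictly for $\eta<0.1$ and small $t$. The tuple is therefore achievable. By (7), it violates the bound on $R_1^{\rm s}+R_2^{\rm o}$.

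### B. Part (b)

*The channel.* Bob receives $X_2$, together with $X_1$ erased with probability $1-\alpha$. Eve receives $Z\in\{\pm1\}$ with
$$\mathbb E[Z|x_1,x_2]=\varepsilon(x_1+x_2),\qquad\varepsilon^2=2\alpha^2.$$
Then $\gamma=\varepsilon^2/(1-4\varepsilon^2)$.

The first inequality in (10) is immediate. For the second, fix $x_2$. The function $\gamma H(X_1)-H(Z)$ is concave in $m_1$, because its second derivative is at most $2\kappa[-\gamma+\varepsilon^2/(1-4\varepsilon^2)]=0$. Jensen's inequality gives the claim, and fixing $x_1$ is symmetric.

Let $v_k=\operatorname{Var}\mathbb E[X_k|U]$. Bounding divergence by $\chi^2$-divergence, and then using Pinsker's inequality,
$$I(U;Z)\le4\kappa\gamma(v_1+v_2)\le4\gamma\big[I(U;X_1)+I(U;X_2)\big]\le4\gamma(1+\alpha^{-1})\,I(U;Y).$$
So Eve is $1$-dominated for small $\alpha$.

*One letter.* For $A=C=\{1\}$ we have $f_p(A)-g_p(C)=\alpha H(X_1)-I(X_1;Z)$, and
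$$I(X_1;Z)=\mathbb E\,\psi\big(\varepsilon(X_1+m_2)\big)-\psi\big(\varepsilon(m_1+m_2)\big)=\kappa\varepsilon^2(1-m_1^2)+\varepsilon^4J_\varepsilon(m_1,m_2).$$
The series for $\psi$ shows that $J_\varepsilon$ is even and has second derivatives bounded uniformly in $\varepsilon\le\frac14$. It also shows that $J_\varepsilon(0,w)\ge J_\varepsilon(0,0)+\kappa w^2$.

By (23), the value at $(m_1,m_2)$ is at most the value at $(0,0)$ minus $(\kappa\alpha-O(\alpha^2))m_1^2$. So uniform inputs are optimal for small $\alpha$, and their value bounds $R_1^{\rm s}$ on $\mathscr R$.

*Two letters.* Two binary variables with fixed nondegenerate marginals and correlation coefficient $r$ have mutual information $\kappa r^2+O(|r|^3)$. With $\vartheta=(1-\varepsilon^2)^2$, this gives
$$\tau_Z(\emptyset)-\tau_Z(\{1\})-\tau_Y(\{2\})=\kappa\big[\varepsilon^4(\rho_1+\rho_2)^2-\varepsilon^4\rho_2^2/\vartheta-\alpha^2\rho_1^2\big]+O(|\rho|^3).$$
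Choose $\rho_2=\rho_1\vartheta/(1-\vartheta)$ with $\rho_1>0$ small. The bracket becomes
$$\rho_1^2\left[\frac{\varepsilon^2}{2-\varepsilon^2}-\alpha^2\right]=\frac{\alpha^4\rho_1^2}{1-\alpha^2}>0.$$

Set $2R_1^{\rm s}=f^{(2)}(\{1\})-g^{(2)}(\{1\})$ and all other rates to zero. The constraints with $A=\{1,2\}$ hold because $f^{(2)}(\{1,2\})\ge f^{(2)}(\{1\})+1$ and $g^{(2)}=O(\varepsilon^2)$. The others are immediate. So the tuple is achievable, and by (7) it lies outside $\mathscr R$. □
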